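# Weisfeiler and Lehman Go Unordered: The Price of Replacing Tuples by Multisets

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks often store features on unordered groups of vertices, whereas the Weisfeiler-Lehman (WL) hierarchy is defined on ordered tuples. Zhao, Härtel, Shah and Akoglu (2022) conjectured that nothing is lost: refinement on multisets of size $k$ should distinguish the same graphs as $k$-WL. We disprove this conjecture for every $k\ge3$ by treating unordered refinement as simplicial message passing and hiding a parity in the orientations of small complexes. The loss grows with $k$, since multisets of size $3\lfloor k/2\rfloor-6$ are still insufficient. Conversely, we show that multisets of size $O(k\log^{16}k)$ simulate $k$-WL on all graphs, which determines the required size up to a polylogarithmic factor. This simulation does not extend to general relational structures, where the required size is $\Theta(k^2)$.

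## 1. Introduction

The $k$-WL test is the standard measure of the expressive power of graph neural networks (GNNs). It colours all ordered $k$-tuples of vertices, so each group of $k$ vertices is stored up to $k!$ times. Many architectures avoid this cost by discarding the order. Examples include $k$-GNNs (Morris et al., 2019) and the simplicial networks of Bodnar et al. (2021).

Zhao et al. (2022) formalised this step through the tests $k$-MultisetWL and $k(\le)$-SetWL. They proved that both are bounded by $k$-WL, and that the multiset test distinguishes some graphs on which $(k-1)$-WL fails. They then conjectured that $k$-MultisetWL and $k$-WL are equally powerful on undirected graphs. To our knowledge, the conjecture has remained open.

We approach it through two ideas from the Simplicial WL (SWL) test of Bodnar et al. The first is that messages between simplices of equal dimension can be routed through the boundary relation. The second is that oriented data changes sign when a simplex is reoriented. Together, these suggest where an unordered test should fail: a symmetry that preserves a group of vertices but reverses an orientation makes that orientation unreadable.

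We use this mechanism to refute the conjecture for all $k\ge3$, and to show that no additive constant repairs it. We then prove that a polylogarithmic factor does. Using multiplicities as names for $k$ vertices requires quadratic size. We instead mark a small part of the surrounding graph, which recovers the names up to harmless ambiguity. All proofs are given in the Appendix.

## 2. Background

Graphs are finite, simple, undirected and vertex-coloured. Homomorphisms and isomorphisms preserve colours.

We use the convention in which 2-WL has the power of colour refinement. Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. For $k\ge2$, the following are equivalent (Cai et al., 1992; Hella, 1996; Grohe, 2021):

- $k$-WL does not distinguish $G$ and $H$;
- $G$ and $H$ are $\mathsf C^k$-equivalent;
- Duplicator wins the bijective $k$-pebble game.

In each round of this game, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $\beta:V(G)\to V(H)$, and Spoiler places the pair on some $z$ and $\beta(z)$. Duplicator wins if the pebbles always define a partial isomorphism.

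The *isomorphism type* of a multiset $A$ of vertices is that of the subgraph induced by its support, with the multiplicities recorded.

**Definition 1** (Zhao et al., 2022). The test $K$-MultisetWL, or $K$-MWL, colours each multiset $A$ of size $K$ by its isomorphism type and iterates
$$c^{s+1}(A)=\mathrm{HASH}\Big(c^s(A),\ \{\!\{\ \{\!\{c^s(A-x+z)\mid z\in V\}\!\}\ \mid x\in A\}\!\}\Big).$$

The test $K$-SetWL colours the nonempty sets of size at most $K$. It uses the same rule with $z\notin A$, and also hashes the multisets of colours of the sets $A-x$ and of the sets $A+z$.

A test distinguishes two graphs if their colour histograms differ in some round.

Thus $K$-SetWL is a simplicial refinement on the complete $(K-1)$-dimensional complex, with boundary, co-boundary and lower adjacencies.

We need orientations of only two complexes: the pair of points $\{\pm1\}$, and the square with vertices $\pm\varepsilon_1,\pm\varepsilon_2\in\mathbb R^2$. A *frame* is an ordered top-dimensional simplex of such a complex. Writing its vertices as columns gives a signed permutation matrix, whose determinant is the orientation of the frame.

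## 3. Incidence Systems

Replacing a vertex is a boundary step followed by a co-boundary step. We can therefore compare graphs using these two steps alone.

**Definition 2.** A *$K$-system* between $G$ and $H$ is a set of pairs $(A,A')$ of multisets, from $G$ and $H$ respectively, with $|A|=|A'|\le K$. It contains $(\emptyset,\emptyset)$, and each of its pairs satisfies the following conditions.

- **(S1)** $A$ and $A'$ have the same isomorphism type.
- **(S2)** If $|A|<K$, there is a bijection $\beta$ between the vertex sets such that every $(A+x,A'+\beta x)$ is in the system.
- **(S3)** There is a bijection $\alpha$ between the elements of $A$ and $A'$, counted with multiplicity, such that every $(A-x,A'-\alpha x)$ is in the system.

**Lemma 3.** *If there is a $K$-system between $G$ and $H$, then neither $K'$-MWL nor $K'$-SetWL distinguishes them for any $K'\le K$.*

A converse holds at the cost of a factor of two.

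**Lemma 4.** *Suppose that $K$-MWL does not distinguish $G$ and $H$, and let $2W<K$. One can give a new colour to one vertex of each graph so that the following holds. There is an equivalence relation $\equiv$ on the multisets of size at most $W$ in $G$ or in $H$ such that:*

1. *the two empty multisets are equivalent;*
2. *all equivalent pairs satisfy (S1)–(S3) with respect to $\equiv$;*
3. *every multiset is equivalent to its images under automorphisms of the recoloured graph.*

## 4. Separation by Orientations

**Theorem 5.** *For every $k\ge3$, there are graphs distinguished by $k$-WL but by neither $K$-MWL nor $K$-SetWL for any $K\le k$. For $k=3$, they have 48 vertices.*

**Theorem 6.** *For every $k\ge6$, there are graphs of bounded degree with $O(k^2)$ vertices that are distinguished by $k$-WL but by neither $K$-MWL nor $K$-SetWL for any $K\le3\lfloor k/2\rfloor-6$.*

Both theorems rest on one observation. A symmetry of the square that fixes two adjacent vertices is the identity. However, a reflection exchanges these two vertices and reverses the orientation. We insert this ambiguity into the construction of Cai et al. (1992).

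**Construction.** Let $B$ be a connected base graph with an independent set of nodes of even degree, called *switches*. Its other nodes are *plain*. For an edge $e$, let $O_e$ be the group of $2\times2$ signed permutation matrices if $e$ meets a switch, and $\{\pm1\}$ otherwise.

The graph $\Omega$ has a *fibre* of vertices over each node.

- Over a plain node $v$, it has vertices $(v,f,j)$ with $f\in\prod_{e\ni v}O_e$ and $j\in\{1,2\}$. Such a vertex has colour $(v,j)$.
- Over a switch $p$, it has vertices $(p,y)$ of colour $p$. Here $y=(a_e\varepsilon_i)_{e\ni p}$, with a common $i\in\{1,2\}$ and signs satisfying $\prod_e a_e=1$. The two values of $i$ divide the fibre into two *lanes*.

There are three kinds of edges:

1. $(v,f,1)$ is adjacent to $(v,f,2)$.
2. For $e=uv$ with both ends plain, $(u,f,1)$ is adjacent to $(v,g,1)$ if $f_e=g_e$.
3. For $e=vp$ with $p$ a switch, $(v,f,j)$ is adjacent to $(p,y)$ if column $j$ of $f_e$ is $y_e$.

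Given signs $\tau_v$ on the plain nodes, let $\Omega^\tau$ be the subgraph induced by the switch fibres and the vertices $(v,f,j)$ with $\prod_{e\ni v}\det f_e=\tau_v$. The graph $G(B)$ takes all signs positive. The graph $H(B)$ takes one negative sign, at a chosen node $v_0$.

Let $B^+$ be obtained from $B$ by replacing each switch by two non-adjacent copies, one for each lane.

**Lemma 7.** *If $k\ge3$ and $B^+$ has treewidth less than $k$, then $k$-WL distinguishes $G(B)$ and $H(B)$.*

Informally, two ordered pebbles fix the orientations of all squares at a switch, while unordered pebbles need a third. Theorem 6 forces this cost at about $k/2$ switches simultaneously.

**Remark 8.** Apart from the size and degree bounds, both theorems also hold for uncoloured graphs.

## 5. Simulating Tuples by Multisets

**Theorem 9.** *There is a constant $c_0$ such that, for all $k\ge2$ and $K\ge c_0k\log^{16}k$, the test $K$-MWL distinguishes every pair of graphs that $k$-WL distinguishes.*

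**Corollary 10.** *For $k\ge3$, the least order $\mu(k)$ at which MWL is at least as powerful as $k$-WL satisfies*
$$\max\{k+1,\ 3\lfloor k/2\rfloor-5\}\le\mu(k)=O(k\log^{16}k).$$

**Markings and Split Sets.** We regard a multiset as a *marking* $w:V\to\mathbb N$, whose values are additional vertex labels. Let $d$ be the least integer $d\ge2$ with $2^d\ge(dk)^2$, so that $d=O(\log k)$. Put $t=d+1$.

The *classes* of $w$ are the sets of vertices with the same $\mathsf C^t$-type in $(G,w)$. A *flip* complements the edges between some pairs of classes, where a class may be paired with itself.

**Definition 11.** A union of classes is *split* if, in some flip, it is a union of connected components with at most $d$ vertices each.

Vertices in a split set need no individual names, because the logic determines that part of the graph up to isomorphism. The main step towards Theorem 9 is that any $k$ vertices can be split off cheaply.

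**Lemma 12.** *For every graph $G$ and every set $X$ of at most $k$ vertices, there is a marking for which $X$ lies in a split set. The marking is nonzero on at most $3d^2k$ vertices, and its values are less than a bound $L=O(d^7)$ that depends only on $k$.*

**Relational Structures.** The tests extend to relational structures by using induced substructures. Here we take $k$-WL to mean $\mathsf C^k$-equivalence. Orientations of large simplices can then be given directly, and the answer changes.

**Proposition 13.** *On relational structures:*

1. *$(k^2+k+1)$-MWL is at least as powerful as $k$-WL.*
2. *For $r\ge3$, some pair distinguished by $2r$-WL is not distinguished by $K$-MWL for any $K\le\binom r2$.*
3. *For every $K$, some pair distinguished by 6-WL is not distinguished by $K$-SetWL.*

## 6. Discussion and Conclusion

**Unordered Refinement.** Earlier tests on sets of a single cardinality, such as that of Morris et al. (2019), were known to be weaker than $k$-WL. Zhao et al. (2022) designed their tests to overcome this weakness. For unordered pairs, Muzychuk et al. (2019) showed that Jordan stabilisation can give a coarser partition than symmetrised WL stabilisation. This is the closest precedent we know for the case $k=3$. It compares partitions of a single structure, whereas we separate pairs of graphs at every order. Curticapean et al. (2026) refine tuples of arbitrary vertex subsets, without the size restriction that is central here.

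**Origins of the Techniques.** Besides the simplicial viewpoint of Bodnar et al. (2021), our lower bounds use the movable twist of Cai et al. (1992) and its pursuit-game analysis by Dawar and Richerby (2007). Detecting the twist by a homomorphism follows Roberson (2022). The failure of two labels to break the symmetry of a square is a basic example of Albertson and Collins (1996). The upper bound draws on distinguishing sets in coherent configurations (Babai, 1981), small separating sets (Bondy, 1972) and the sunflower theorem of Deza (1974). Decomposition by flips appears in Goldberg (1983) and Grohe and Neuen (2019).

**Conclusion.** Discarding the order of a tuple loses expressive power for every $k\ge3$. Recovering it on graphs costs a factor of at least $3/2-o(1)$ and at most polylogarithmic in $k$. We do not know whether $\mu(k)=O(k)$. Our simulation uses multiplicities, so it gives no upper bound for SetWL. The separate conjecture of Zhao et al. that SetWL and MWL agree on graphs remains open.

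# Appendix

## A. Proofs of Incidence System Results

**Proof of Lemma 3.** A system restricts to smaller sizes, so we may take $K'=K$. We show by induction that related multisets of size $K$ have the same colour in every round. The base case is (S1). For the step, (S3) matches each $A-x$ with a related $A'-\alpha x$. By (S2) and the induction hypothesis, their inner multisets in Definition 1 agree.

Applying (S2) $K$ times gives a bijection $V(G)^K\to V(H)^K$ that preserves the colour of the underlying multiset. A colour determines the number of orderings of its multisets. Hence the histograms agree.

For SetWL, (S1) implies that sets are related to sets and that $\beta$ maps $A$ onto $A'$. Conditions (S2) and (S3) match the colours of supersets and subsets. The replacements of $x$ are the one-point supersets of $A-x$ other than $A$, so their colours match too. The histogram argument now uses injective tuples. This part of the proof needs only pairs of sets, and needs (S2) only for $x\notin A$. ∎

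**Proof of Lemma 4.** Let $c$ be the jointly stable $K$-MWL colouring of the two graphs. Choose $p\in V(G)$ and $p'\in V(H)$ with $c(K\cdot p)=c(K\cdot p')$, and give them the new colour. For $A$ in $G$, put
$$\hat A=A+(K-|A|)\cdot p,$$
and use $p'$ in the same way in $H$. Define $A\equiv A'$ if $|A|=|A'|$ and $c(\hat A)=c(\hat A')$. Properties 1 and 3 are immediate.

We verify property 2 for $A$ in $G$ and $A'$ in $H$. The other cases are identical. The vertex $p$ has multiplicity $m>W$ in $\hat A$, and every other vertex has multiplicity at most $W$. Thus an isomorphism from $\hat A$ to $\hat A'$ sends $p$ to $p'$. This gives (S1) and $A(p)=A'(p')$.

By stability, the elements of $\hat A$ and $\hat A'$ can be matched so that their inner multisets agree. If $x\ne p$, the inner multiset of $x$ has exactly one entry with a vertex of multiplicity $m+1$, namely $c(\hat A-x+p)$. The inner multiset of $p$ has none.

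Therefore copies of $p$ are matched with copies of $p'$. Since $\widehat{A+z}=\hat A-p+z$, this proves (S2). For matched $x\ne p$ and $x'\ne p'$, the exceptional entries agree, so $A-x\equiv A'-x'$. Finally, removing $p$ from $A$ leaves $\hat A$ unchanged. This proves (S3). ∎

## B. Proofs of Separation Results

**Proof of Lemma 7.** Let $p_1,p_2$ be the copies of a switch $p$ in $B^+$. Form a graph $F$ by subdividing each edge $vp_2$ once. Colour each plain node $v$ by $(v,1)$, each subdivision vertex next to it by $(v,2)$, and $p_1,p_2$ by $p$.

The treewidth of $F$ is at most $\max\{2,\operatorname{tw}B^+\}<k$. The existence of a homomorphism from a structure of treewidth less than $k$ is expressible with $k$ variables (Kolaitis and Vardi, 2000). It therefore suffices to show that $F$ maps to $G(B)$ but not to $H(B)$.

For $G(B)$, use identity frames and send $p_i$ to $(p,(\varepsilon_i)_{e\ni p})$.

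Conversely, a homomorphism to $\Omega^\tau$ determines a frame $f_e$ on every edge, with $\prod_{e\ni v}\det f_e=\tau_v$ at each plain node. If $p_1,p_2$ map to $(p,y),(p,y')$, then $f_e$ has columns $y_e,y'_e$ for every $e\ni p$. In particular, $y$ and $y'$ lie in different lanes. Writing $a_e,a'_e$ for their signs, we obtain
$$\prod_{e\ni p}\det f_e=(\pm1)^{\deg p}\prod_e a_e\prod_e a'_e=1.$$
Edges between plain nodes are counted twice in $\prod_v\tau_v$. Hence this product is $1$, which excludes $H(B)$. ∎

**Moving the Twist.** An element $\gamma\in\prod_eO_e$ acts on frames and vectors by left multiplication. Its *boundary* $\partial\gamma$ is the set of plain nodes $v$ with $\prod_{e\ni v}\det\gamma_e=-1$. Thus $\partial(\gamma\eta)=\partial\gamma\,\triangle\,\partial\eta$.

Let $\Gamma$ be generated by the following moves, in which unspecified coordinates are the identity.

- **(M1)** For an edge $uv$ between plain nodes, take $\gamma_{uv}=-1$. The boundary is $\{u,v\}$, and only these two fibres are moved.
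- **(M2)** For distinct neighbours $u,v$ of a switch $p$ and a lane $i$, let $\gamma_{up}$ and $\gamma_{vp}$ negate $\varepsilon_i$ and fix the other basis vector. The boundary is $\{u,v\}$. Only these two fibres and lane $i$ of $p$ are moved.
- **(M3)** For $(p,y)$ and $(p,y')$ in different lanes, let $\gamma_e$ be the reflection exchanging $y_e$ and $y'_e$, for every $e\ni p$. This exchanges the two vertices. The boundary is the neighbourhood $N(p)$, and only the fibres over $p$ and $N(p)$ are moved.

Each move preserves the switch fibres. For (M3), this holds because it exchanges the lanes and multiplies the signs by $a_ea'_e$, whose product is $1$. Hence $\Gamma$ acts by automorphisms of $\Omega$, and every boundary has even size.

The *defect* of $\gamma$ is the odd set $\operatorname{def}\gamma=\partial\gamma\,\triangle\,\{v_0\}$. Over every node outside the defect, $\gamma$ maps the fibre of $G(B)$ bijectively onto the fibre of $H(B)$.

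Fix disjoint sets of plain nodes, called *zones*, one of which contains $v_0$. Let $\operatorname{Safe}(A)$ be the union of the zones whose fibres contain no element of $A$.

**Lemma 14.** *Suppose that for every multiset $A$ in $G(B)$ with $|A|<K$, every odd set $D\subseteq\operatorname{Safe}(A)$ and every zone $Z$, some $\eta\in\Gamma$ satisfies*
$$\eta A=A,\qquad D\,\triangle\,\partial\eta\subseteq\operatorname{Safe}(A)\setminus Z.$$
*Then there is a $K$-system between $G(B)$ and $H(B)$.*

**Proof.** Take all pairs $(A,\gamma A)$ with $|A|\le K$ and $\operatorname{def}\gamma\subseteq\operatorname{Safe}(A)$. The identity gives the empty pair. Since $A$ avoids the defect, $\gamma A$ lies in $H(B)$ and (S1) holds. Removing an element cannot shrink $\operatorname{Safe}(A)$, so $\alpha=\gamma$ gives (S3).

We define the bijection in (S2) fibre by fibre. Over a node outside all zones, use $\gamma$. Over a node in a zone $Z$, use $\gamma\eta$, where $\eta$ is given by the hypothesis for $D=\operatorname{def}\gamma$. For $x$ in this fibre,
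$$\gamma\eta(A+x)=\gamma A+\gamma\eta x,\qquad \operatorname{def}(\gamma\eta)\subseteq\operatorname{Safe}(A)\setminus Z=\operatorname{Safe}(A+x),$$
as required. ∎

Call a node of $B^+$ *free* if its fibre, or its lane, contains no element of $A$. Composing moves (M1) and (M2) gives the following fact.

**(∗)** If distinct plain nodes $u,v$ are joined by a path of free nodes in $B^+$, then some element of $\Gamma$ fixes $A$ and has boundary $\{u,v\}$.

**Proof of Theorem 5.** Let $B$ be complete bipartite. One side consists of one switch and $k-3$ plain nodes. The other consists of $n$ plain *outer* nodes, where $n\ge k+1$ is even. Each outer node forms a zone. Since $B^+=K_{k-1,n}$, Lemma 7 applies.

We verify Lemma 14 for $K=k$. Let $Z=\{v\}$. If $v\notin D$, take the identity. Otherwise $v$ is free, and there are two cases.

Suppose one of the $k-1$ inner nodes of $B^+$ is free. Since $|A|\le k-1$, there is another free outer node $v'$. Apply (∗) to $v$ and $v'$.

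Suppose no inner node is free. Then each carries exactly one element of $A$, and all outer nodes are free. Apply (M3) to the two elements over the switch. This preserves $A$ and replaces $D$ by its complement among the outer nodes, which avoids $v$.

Lemma 3 completes the separation. For $k=3$ and $n=4$, the switch fibre has 16 vertices and each outer fibre has 8, giving 48 in total. ∎

**Proof of Theorem 6.** Put $m=\lfloor k/2\rfloor-2$, $K=3m$ and $n=K+1$. The base graph has $m$ rows. Row $r$ has nodes $q^r_0,\dots,q^r_n$ and the paths
$$q^r_{j-1}-a^r_{j,i}-b^r_{j,i}-q^r_j\qquad(1\le j\le n,\ 1\le i\le3).$$
The switches are $q^r_1,\dots,q^r_{n-1}$, each of degree six. Consecutive rows are joined by the edges $a^r_{j,1}a^{r+1}_{j,1}$. The zones are the connected sets
$$Z_j=\{a^r_{j,1},\,b^r_{j,1}:1\le r\le m\}.$$
The base has bounded degree and $O(k^2)$ nodes, so the same holds for $G(B)$ and $H(B)$.

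*Treewidth.* Let $Q^r_j$ be the set of copies of $q^r_j$ in $B^+$. Arrange the bags
$$\bigcup_{s\le r}Q^s_j\ \cup\ \bigcup_{s\ge r}Q^s_{j-1}\ \cup\ \{a^{r-1}_{j,1},a^r_{j,1}\}$$
along a path in lexicographic order of $(j,r)$, omitting $a^0_{j,1}$. To bag $(j,r)$, attach the three bags $Q^r_{j-1}\cup Q^r_j\cup\{a^r_{j,i},b^r_{j,i}\}$. This is a tree decomposition of $B^+$ with bags of size at most $2m+4\le k$. Hence Lemma 7 applies.

*Indistinguishability.* Let $|A|<3m$. Some row $r$ carries at most two elements of $A$. We claim that, for any distinct safe zones $Z_j$ and $Z_{j'}$, the pair $\{a^r_{j,1},a^r_{j',1}\}$ is the boundary of an element preserving $A$.

Suppose every switch in row $r$ has a free lane. At each position, one of the three edges $a^r_{\cdot,i}b^r_{\cdot,i}$ has both ends free, and at positions $j,j'$ we can choose $i=1$. These edges and the free lanes form a free path, so (∗) applies.

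Otherwise, some switch $p$ carries one element in each lane, and the rest of the row is free. Deleting $p$ leaves two connected parts of the row, each containing three neighbours of $p$. By (∗), every even set of plain nodes within one part is the boundary of an element preserving $A$. Move (M3) also preserves $A$, and its boundary is odd in each part. Combining these elements gives every even set of plain nodes in the row. This proves the claim.

Safe zones are connected and free. Hence every even subset of $\operatorname{Safe}(A)$ is the boundary of an element preserving $A$. At least two zones are safe, so we can choose $v\in\operatorname{Safe}(A)\setminus Z$ and take $\partial\eta=D\,\triangle\,\{v\}$. Lemmas 14 and 3 finish the proof. ∎

**Proof of Remark 8.** For each colour, add a vertex adjacent to all vertices of that colour. Attach leaves to the new vertices so that their degrees are distinct and exceed all other degrees. Then erase the colours.

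The old colours are definable in $\mathsf C^2$, so $k$-WL still distinguishes the graphs. Let $\Gamma$ fix all added vertices, and treat them as fibres outside the zones. The preceding proofs are unchanged. ∎

## C. Proofs of Simulation Results

### C.1. Splitting Off a Small Set

Let $\rho(x,y)$ be the $\mathsf C^3$-type of the pair $(x,y)$ in the unmarked graph $G$, which we call its *colour*. Write $N_T(y)=\{z:\rho(z,y)=T\}$. We use two standard consequences of counting with three variables.

- **(P1)** The colour $\rho(x,y)$ determines equality, adjacency and $\rho(y,x)$. For all $T,T'$, it determines the number of $z$ with $\rho(x,z)=T$ and $\rho(z,y)=T'$. In particular, for fixed $T$, all nonempty sets $N_T(y)$ have the same size.
- **(P2)** For classes $C,D$ of any marking, the number of $y\in D$ with $\rho(x,y)=T$ is the same for every $x\in C$. The same holds with $\rho(y,x)$ in place of $\rho(x,y)$.

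Let $\Delta(C)$ be the set of $z$ for which $\rho(z,\cdot)$ is not constant on $C$, and write $\Delta(x,y)$ when $C=\{x,y\}$. For $x\ne y$, this set contains $x$ and $y$. Call $x,y$ *close* if $|\Delta(x,y)|\le d$. By (P1), closeness depends only on $\rho(x,y)$.

We first separate the pairs that are not close.

**Lemma 15.** *If $|Y|^2\le2^d$, there is a marking with values at most $32d$ and support of size at most $d|Y|$ under which any two vertices of $Y$ in the same class are close.*

**Proof.** Choose disjoint sets $S_1,\dots,S_d$ successively. We require $S_j$ to meet every $\Delta(x,y)$, with $x,y\in Y$, that is not contained in the earlier sets' union. A greedy choice uses at most $|Y|$ vertices, because each new vertex properly refines the partition of $Y$ induced by the vertices already in $S_j$.

Put $S=\bigcup_jS_j$. If $x,y$ are not close, then either every $S_j$ meets $\Delta(x,y)$ or $\Delta(x,y)\subseteq S$. In both cases, $S\cap\Delta(x,y)$ contains distinct vertices $z_1,\dots,z_d$.

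Label the vertices of $S$ independently and uniformly from $\{1,\dots,32d\}$. Call a label *balanced* if the multisets of colours $\rho(z,x)$ and $\rho(z,y)$, over the vertices $z$ with that label, agree. By (P2), $x$ and $y$ can share a class only if all labels are balanced.

Reveal all labels except those of the $z_i$, and let $J$ be the set of labels unbalanced so far. If $|J|>d$, balance is impossible. Otherwise, reveal the remaining labels in order. Call $z_i$ a *repeat* if its label lies in $J$ or was given to an earlier $z_{i'}$. This has conditional probability at most $2d/32d=1/16$.

A label outside $J$ that receives exactly one $z_i$ becomes unbalanced. So balance requires at least $d/2$ repeats, which has probability at most $2^d16^{-d/2}=2^{-d}$. A union bound over the fewer than $2^d$ pairs proves the lemma. ∎

A *bundle* is a set of pairwise close vertices in which all ordered pairs of distinct vertices have the same colour. Subsets of bundles are bundles.

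**Lemma 16.** *A set $C$ of pairwise close vertices can be partitioned into at most $4d+3$ bundles.*

**Proof.** Fix $x\in C$. Join distinct $y,y'\in C\setminus\{x\}$ if $y'\in\Delta(x,y)$ or $y\in\Delta(x,y')$. Every subgraph of this auxiliary graph has average degree at most $2d$, so it can be partitioned into $2d+1$ independent sets.

Within an independent set, $\rho(y,y')=\rho(y,x)$ for all $y\ne y'$. Hence $\rho(y,x)$ and $\rho(y',x)$ are transposes of each other. If the set has at least three elements, all these colours coincide, and the set is a bundle. Split the smaller sets into singletons, and add $\{x\}$. ∎

Let $C$ be a bundle with $|C|\ge3$. The *petal* $P_C(y)$ of $y\in C$ consists of the vertices $z$ for which $\rho(z,\cdot)$ is constant on $C\setminus\{y\}$ and takes a different value at $y$. Petals are disjoint. Also $y\in P_C(y)\subseteq\Delta(y,y')$ for any other $y'\in C$, so each petal has at most $d$ vertices.

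We use the following theorem of Deza (1974). If more than $s^2-s+1$ sets of size $s$ have pairwise intersections of equal size, then every point belongs to none, one or all of them.

**Lemma 17.** *Let $C$ be a bundle with $|C|\ge d^2+2$.*

1. *For every $z$, each value of $\rho(z,\cdot)$ occurs on $C$ at most once or at least $|C|-1$ times.*
2. *If $z\in P_C(y)$ and $T=\rho(z,y)$, then $|N_T(v)|\le d^2$ for every vertex $v$.*

**Proof.** (1) Fix a colour $T$. By (P1), the size $s=|N_T(y)\triangle N_T(y')|\le d$ is the same for all distinct $y,y'\in C$. If $s=0$, there is nothing to prove.

Otherwise, fix $y_0\in C$. The $|C|-1$ sets $N_T(y)\triangle N_T(y_0)$, for $y\ne y_0$, have size $s$ and pairwise intersections of size $s/2$. By Deza's theorem, whether $z\in N_T(y)$ is independent of $y\in C$, with at most one exception.

(2) Let $R$ be the colour of the pairs in $C$, and put $q=|N_R(y)|$. Extend $C$ to a maximal bundle $C^*$. Every $v\in N_R(y)$ lies in some $\Delta(y,y')$ with $y'\in C^*\setminus\{y\}$, since otherwise $v$ could be added to $C^*$. Thus $|C^*|-1\ge q/d$.

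By (1) applied to $C^*$, the value that $\rho(z,\cdot)$ takes on $C\setminus\{y\}$ is taken on all of $C^*\setminus\{y\}$. So $z\in\Delta(y,v)$ for at least $q/d$ vertices $v\in N_R(y)$. By (P1), the same holds for every $z'\in N_T(y)$. Double counting gives
$$|N_T(y)|\cdot q/d\le\sum_{v\in N_R(y)}|\Delta(y,v)|\le qd.$$
Hence $|N_T(y)|\le d^2$, and (P1) extends the bound to all vertices. ∎

**Proof of Lemma 12.** We superimpose several markings, encoding tuples of labels by integers, with the all-zero tuple encoded by $0$.

First, use the indicator of $X$ and the marking of Lemma 15 for $X$. Each resulting class $C\subseteq X$ is pairwise close, so $|C\cup\Delta(C)|\le d|C|$. Let $Y$ be the union of the sets $C\cup\Delta(C)$. Then $|Y|\le dk$.

Second, add the indicator of $Y$ and the marking of Lemma 15 for $Y$. Third, apply Lemma 16 to each resulting class in $Y$, and label its vertices by the index of their bundle.

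From now on, classes refer to this combined marking. Every class in $Y$ is a bundle. For each class $C$, the set $\Delta(C)$ is a union of classes by (P2). If $C\subseteq X$, then $\Delta(C)\subseteq Y$, because $C$ lies in a class of the first step.

Call a class *large* if it has at least $d^4+2$ elements. We show in four steps that $\Delta(C)$ is split for every large class $C\subseteq X$.

*Step 1. If $D\subseteq Y$ is a large class, then its petals partition $\Delta(D)$.*

Otherwise, by Lemma 17(1), some $\rho(z,\cdot)$ is injective on $D$. By (P2), this holds for every vertex in the class $E$ of $z$. Thus $E\subseteq\Delta(u,u')$ for distinct $u,u'\in D$, and $|E|\le d$. However, $|D|$ different colours occur between $E$ and $D$, and by (P2) each occurs at every $u\in D$. This gives $|D|\le|E|\le d$, a contradiction.

*Step 2. For such a class $D$, every class $E\subseteq\Delta(D)$ has $|E|\ge|D|$.*

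By (P2), all $z\in E$ have the same exceptional colour $T$ on $D$. For these vertices, $z\in P_D(u)$ holds exactly when $\rho(z,u)=T$. Applying (P2) again, $E$ meets every petal.

*Step 3. Let $C\subseteq X$ be a large class, and let $D\subseteq\Delta(C)$ be a class. If $u\in D\cap P_C(y)$, then $P_D(u)\subseteq P_C(y)$.*

The class $D$ lies in $Y$ and is large by Step 2. Suppose that $z\in P_D(u)\setminus P_C(y)$, and put $T=\rho(z,y)$.

By (P1), every pair of colour $T$ has an intermediate vertex realising the colours $\rho(z,u)$ and $\rho(u,y)$. Lemma 17(2) applies to both colours. Therefore $|N_T(v)|\le d^4$ for every $v$.

On the other hand, $z\notin P_C(y)$, so Step 1 shows that $\rho(z,\cdot)$ takes the value $T$ at least $|C|-1$ times on $C$. The same holds throughout the class $E$ of $z$, and $|E|\ge|D|\ge|C|$ by Step 2. Averaging over $C$ gives a vertex $y'$ with
$$|N_T(y')|\ge|E|(|C|-1)/|C|\ge|C|-1>d^4,$$
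a contradiction.

*Step 4. For such a class $C$, the set $\Delta(C)$ is split.*

Consider a pair of classes $D,E$ with $D\subseteq\Delta(C)$. If both lie in $\Delta(C)$, assign the roles of $D$ and $E$ arbitrarily. By Step 1 and (P2), all $z\in E$ have the same majority colour on $D$. Flip the pair exactly when this colour indicates adjacency.

Any edge $zu$ of the flipped graph, with $z\in E$ and $u\in D$, then has $z\in P_D(u)$. By Step 3, every edge meeting $\Delta(C)$ lies within one petal of $C$. Petals have at most $d$ vertices, so $\Delta(C)$ is split.

It remains to treat the classes in $X$ that are not large. Add one more marking that labels each such class injectively from $\{1,\dots,d^4+1\}$. Its vertices become singleton classes. A singleton class is split, since its vertex is adjacent to all or none of any other class.

Split sets remain split when labels are added, and their unions are split by Lemma 18(1) below. Since $C\subseteq\Delta(C)$ for large $C$, the set $X$ lies in a split set.

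The support has size at most $|Y|+d|X|+d|Y|\le3d^2k$. The number of labels is at most
$$L=4(32d+1)^2(4d+4)(d^4+2)=O(d^7).\qquad∎$$

### C.2. From Markings to the Pebble Game

**Lemma 18.**

1. *Unions of split sets are split. Hence each marking $w$ has a largest split set $U_w$, and adding further labels can only enlarge it.*
2. *If $(G,w)$ and $(H,w')$ are $\mathsf C^t$-equivalent, then $U_w$ and $U_{w'}$ consist of the same types, and there is a type-preserving isomorphism $G[U_w]\to H[U_{w'}]$.*
3. *A type-preserving automorphism of $G[U_w]$ extends by the identity to an automorphism of $G$.*

**Proof.** (1) Given split sets $U_1,U_2$, use the flip for $U_1$ on pairs of classes meeting $U_1$, and the flip for $U_2$ on all other pairs. The components in $U_1$ are unchanged, and those meeting $U_2\setminus U_1$ lie within components of the second flip. A flip remains available when the classes are refined.

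(2) On two finite structures, each type is defined by a $\mathsf C^t$-formula. We may therefore apply the same flip to both graphs, and its edge relation is definable. A component with at most $d$ vertices, including their types, can be described using $d+1=t$ variables. Hence the flipped graphs have equally many such components of each isomorphism type.

Corresponding classes have equal sizes, so the union of classes corresponding to $U_w$ is split in $H$. By symmetry, it is $U_{w'}$. Match the components and undo the flip.

(3) The extension preserves the classes and is an automorphism of the flipped graph. It is therefore an automorphism of $G$. ∎

We next show that multiplicities can be manipulated as labels. Let $\equiv$ be given by Lemma 4. Write $w[x\mapsto j]$ for the marking obtained by changing the value at $x$ to $j$.

**Lemma 19.** *Let $w\equiv w'$ and $|w|-i+j\le W$. There is a bijection $\beta:w^{-1}(i)\to w'^{-1}(i)$ such that $w[x\mapsto j]\equiv w'[\beta x\mapsto j]$ for all $x\in w^{-1}(i)$.*

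**Proof.** The case $i=j$ follows from (S1). Let $\mathcal F$ be the space of real functions on markings that are constant on equivalence classes and vanish on markings of size greater than $W$. For $|w|\le W$, define
$$(E_{ij}f)(w)=\sum_{x:\,w(x)=i}f(w[x\mapsto j]),$$
and set $E_{ij}f$ to zero on larger markings.

The multiplicity patterns of $w$ and $w\pm x$ determine $w(x)$. Thus (S1)–(S3) show that $E_{ij}$ preserves $\mathcal F$ when $|i-j|=1$.

If $l$ lies strictly between $i$ and $j$, then
$$E_{ij}=E_{il}E_{lj}-E_{lj}E_{il},$$
because the terms that change two different vertices cancel. The size changes monotonically in each product, so truncation at $W$ does not affect this identity. By induction, every $E_{ij}$ preserves $\mathcal F$. Applying it to the indicators of the equivalence classes gives equal counts, and hence the bijection. ∎

Fix $M,S$ with $W\ge M(2S+t^2)$. Call a marking *admissible* if its values are less than $M$ and its support has size at most $S$. If $w$ has values less than $\ell$, encode the joint marking $(w,u)$ as $w+\ell u$.

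**Lemma 20.** *Let $w\equiv w'$ be admissible markings of $G$ and $H$. The following hold whenever the markings named on $G$ are admissible.*

1. *For every $u$, there is $u'$ with $(w,u)\equiv(w',u')$.*
2. *There is a bijection $\beta:V(G)\to V(H)$ with $(w,\mathbf 1_z)\equiv(w',\mathbf 1_{\beta z})$ for all $z$.*
3. *For every map $h$ of labels with $h(0)=0$, we have $h\circ w\equiv h\circ w'$.*
4. *$(G,w)$ and $(H,w')$ are $\mathsf C^t$-equivalent.*

**Proof.** Each part follows from Lemma 19.

For (1), raise the vertices in the support of $u$ one at a time. Each reply changes a vertex whose current value is less than $\ell$, so no vertex of $H$ is changed twice.

For (2), combine the bijections for the changes $i\mapsto i+\ell$, over all $i<\ell$.

For (3), first change every nonzero value $i$ to $M+h(i)$, and then change every value $M+j$ to $j$. Equal multiplicity patterns ensure that the same changes are completed in $H$. All sizes are at most $2MS$.

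For (4), play the bijective $t$-pebble game. Give the distinct pebbled vertices distinct tags $a\in\{1,\dots,t\}$, represented by adding $aM$ to their values. Duplicator matches tagged vertices by their tags. On the other vertices, she uses the bijections for $i\mapsto i+aM$, where $a$ is unused. A tag is removed when its last pebble is lifted. The markings stay equivalent, so (S1) gives a partial isomorphism that respects $w$ and $w'$. All sizes are at most $MS+Mt^2$. ∎

**Proof of Theorem 9.** Call a marking *small* if it satisfies the bounds in Lemma 12. Set
$$M=2L^2,\qquad S=6d^2k+1,\qquad W=M(2S+t^2)=O(kd^{16}).$$
Two small markings and one vertex indicator then form an admissible joint marking.

Suppose that $K>2W$ and that $K$-MWL does not distinguish $G$ and $H$. Recolour the graphs as in Lemma 4. It suffices to win the bijective $k$-pebble game on the recoloured graphs.

Duplicator maintains small markings $w\equiv w'$ and a type-preserving isomorphism
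$$\varphi:G[U_w]\to H[U_{w'}]$$
that contains every pebbled pair. This invariant ensures that the pebbles define a partial isomorphism. Initially she takes the zero markings and applies Lemmas 20(4) and 18(2).

After Spoiler lifts a pair, let $X$ be the set of vertices still pebbled in $G$. Take $\beta$ from Lemma 20(2). By Lemma 20(4), it preserves types, so it maps $U_w$ onto $U_{w'}$. Duplicator plays $\varphi$ on $U_w$ and $\beta$ elsewhere. If Spoiler chooses a vertex in $U_w$, the invariant persists.

Otherwise, he chooses $z\notin U_w$, and the reply is $z'=\beta z\notin U_{w'}$. Lemma 12 gives a small marking $u$ with $X\cup\{z\}\subseteq U_u$. By Lemma 20(1) and (3), there is $u'$ such that
$$(w,\mathbf 1_z,u)\equiv(w',\mathbf 1_{z'},u')\qquad\text{and}\qquad u\equiv u'.$$
Lemma 18 gives a type-preserving isomorphism $\theta$ between the largest split sets of the two joint markings. Its domain contains $U_w\cup U_u$. It maps $U_w$ onto $U_{w'}$, maps $U_u$ onto $U_{u'}$, and sends $z$ to $z'$.

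The map $\theta$ may disagree with $\varphi$ on $X$. However, $\varphi\theta^{-1}$ is a type-preserving automorphism of $H[U_{w'}]$. By Lemma 18(3), it extends by the identity to an automorphism $g$ of $H$, and $g$ fixes $z'$.

Now $u\equiv u'\circ g^{-1}$ by Lemma 4(3). The restriction of $g\theta$ is a type-preserving isomorphism from $G[U_u]$ to $H[U_{u'\circ g^{-1}}]$. It agrees with $\varphi$ on $X$ and sends $z$ to $z'$. The invariant is restored, so Duplicator wins. ∎

### C.3. Relational Structures

**Proof of Proposition 13.** Lemmas 3, 4 and 19 do not use the arity of the relations.

For (1), take $W=k(k+1)/2$. Give the distinct pebbled elements distinct multiplicities from $\{1,\dots,k\}$. As in Lemma 20(4), Lemma 19 supplies a winning strategy for Duplicator.

For (2) and (3), put $n=2K$. Take distinctly coloured sets $X_1,\dots,X_n$ of size $r$, each with a reference orientation. Let $X_0=X_{n+1}=\emptyset$, and give the empty ordering sign $+1$.

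For $0\le j\le n$, the relation $R_j$ consists of all concatenations of an ordering of $X_j$ and an ordering of $X_{j+1}$ whose signs have product $\tau_j$. In the first structure, all $\tau_j$ are positive. In the second, exactly one is negative.

Orderings satisfying all the relations exist precisely when $\prod_j\tau_j=1$. Their existence is expressible with $2r$ variables, by alternately reusing two blocks of $r$ variables. Hence $2r$-WL distinguishes the structures.

Let $\gamma\in\prod_i\operatorname{Sym}(X_i)$. Call $j$ *defective* if $\gamma$ does not carry the first structure's $R_j$ to the second's. Relate $A$ to $\gamma A$ if there is exactly one defective index $j$ and $A$ avoids $X_j\cup X_{j+1}$. The empty pair is related, and (S1) and (S3) hold as in Lemma 14.

Suppose each $X_i$ contains two elements with the same multiplicity in $A$. Their transposition preserves $A$ and toggles the defects at $i-1$ and $i$. The defect can therefore be moved to any index while preserving $A$.

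If $|A|<K$, then $A\cup X_i$ meets at most $K$ of the sets. Among the $2K+1$ indices, there is thus some $j$ for which it avoids $X_j\cup X_{j+1}$. Move the defect to $j$, and use the resulting permutation on $X_i$. Doing this for each $i$ gives (S2).

The required equal multiplicities exist whenever $|A|<0+1+\dots+(r-1)=\binom r2$. This proves (2). They also exist whenever $A$ is a set and $r=3$. Since the SetWL part of Lemma 3 uses only pairs of sets, this proves (3). ∎
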